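# The Exact Mode of Convergence of a Cyclic Algorithm for the Split Common Fixed Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Cui (Math. Model. Anal., 18(4):537–542, 2013) proved that the cyclic algorithm of Tang, Peng and Liu converges weakly for consistent split common fixed point problems with demicontractive mappings satisfying the demiclosedness principle. Under their step size conditions, we weaken the demiclosedness hypothesis and strengthen the conclusion: the iterates converge weakly and, as linear functionals, uniformly on bounded subsets of the solution set. We then prove that this conclusion is optimal for each consistent problem separately. When the linear operator, every fixed point set and the step sizes are prescribed, a continuous seminorm of the error tends to zero for all such mappings and all starting points if and only if this mode of convergence already forces it to.

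**Keywords:** split common fixed point problem, demicontractive mapping, Fejér monotone sequence, demiclosedness.

**AMS Subject Classification:** 47J25; 47H09; 65K10.

## 1 Introduction

Let $A:H_1\to H_2$ be a bounded linear mapping between real Hilbert spaces. The *split feasibility problem* [11] asks for a point of one closed convex set whose image under $A$ lies in another. Its standard solver is Byrne's CQ algorithm [7]. Censor and Segal [12] replaced the two sets by fixed point sets of directed mappings, and Moudafi [16] passed to demicontractive mappings. For mappings $U_i$ on $H_1$ and $T_j$ on $H_2$, the *split common fixed point problem* (SCFP) is to find a point of

$$\mathcal S:=\Big\{x\in\bigcap_{i=1}^p \mathrm{Fix}(U_i):\ Ax\in\bigcap_{j=1}^s \mathrm{Fix}(T_j)\Big\}.\tag{1.1}$$

Tang, Peng and Liu [17] introduced the cyclic algorithm

$$\begin{cases}u_n=x_n-\gamma A^*(I-T_{\mathrm j(n)})Ax_n,\\ x_{n+1}=(1-\alpha_n)u_n+\alpha_nU_{\mathrm i(n)}u_n,\end{cases}\tag{1.2}$$

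with $\mathrm i(n)=n \bmod p+1$ and $\mathrm j(n)=n\bmod s+1$. Wang and Cui [18, Theorem 1] showed that $\{x_n\}$ converges weakly to a solution if $\mathcal S\neq\emptyset$, the $U_i$ are $\nu$-demicontractive, the $T_j$ are $\tau$-demicontractive, all $I-U_i$ and $I-T_j$ are demiclosed at zero, and

$$0<\gamma,\qquad \gamma\|A\|^2<1-\tau,\qquad \epsilon\le\alpha_n\le1-\nu-\epsilon\quad\text{for some }\epsilon>0.\tag{1.3}$$

Weak convergence has since been proved for related methods with norm-free step sizes [13], more general operator schemes [8] and wider relaxation ranges [9]. Norm convergence is known under regularity assumptions on both the mappings and the sets [10]. It also holds when $\mathcal S$ has an interior point, by Raik's theorem [4, Proposition 5.10]. Arakcheev and Bauschke [1, Corollary 4.7] extended that theorem: if $\mathcal S$ has nonempty relative interior, the projections of the iterates onto its closed affine hull converge in norm. In general norm convergence fails, as specially constructed examples show [14, 15].

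These results leave open how strongly (1.2) converges on a given problem. We answer this question for continuous seminorms, in the worst case over the mappings. Throughout, (1.3) holds and $\mathcal S\ne\emptyset$.

Theorem 1 replaces weak convergence by a stronger notion, $\mathcal S$-convergence, both in the demiclosedness hypothesis and in the conclusion of [18]. It needs no interior point and no regularity. For a box constraint in $L^2(0,1)$ with strictly feasible data it gives convergence in $L^r$ for every $1\le r<2$.

Theorem 2, the main result, shows that nothing more can be guaranteed, whatever $A$ and the individual fixed point sets are. The difficulty is that these sets are prescribed. Each step of (1.2) must respect one of them, and each may be far larger than $\mathcal S$. Our counterexamples use continuous demicontractive mappings. We make no optimality claim for smaller classes such as metric projections.

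## 2 Preliminary and Notation

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_D$ for the metric projection onto $D$, and $\mathbb B(x,\rho)$ for a closed ball. A sequence $\{x_n\}$ is *Fejér monotone* with respect to $S$ if $\|x_n-z\|$ is nonincreasing for each $z\in S$.

**Definition 1.** Let $S\subseteq H_1$ be nonempty, closed and convex. We say that $\{x_n\}$ *$S$-converges* to $x\in H_1$, and write $x_n\xrightarrow{S}x$, if $x_n\rightharpoonup x$ and

$$\sup_{z\in S\cap\mathbb B(0,\rho)}|\langle x_n-x,z\rangle|\to0\quad\text{for all large }\rho .$$

This notion is unchanged when $S$ is translated. Fix $z_0\in S$ and define the seminorm

$$N_S(v):=\sup\{|\langle v,z-z_0\rangle|:\ z\in S\cap\mathbb B(z_0,1)\}.$$

By convexity of $S$, we have $x_n\xrightarrow{S}x$ if and only if $x_n\rightharpoonup x$ and $N_S(x_n-x)\to0$.

**Lemma 1** [2, Theorem 2.16]**.** *If $\{x_n\}$ is Fejér monotone with respect to $S$ and all its weak cluster points lie in $S$, then it converges weakly to a point of $S$.*

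The pointwise convergence of $\langle x_n,\cdot\rangle$ on $S-S$ for Fejér monotone sequences is classical (see [5, Lemma 2.2]). Dini's theorem turns it into a uniform statement.

**Lemma 2.** *If $\{x_n\}$ is Fejér monotone with respect to $S$ and $x_n\rightharpoonup x\in H_1$, then $x_n\xrightarrow{S}x$.*

*Proof.* On $S$ the weakly continuous functions

$$\phi_n(z)=\|x_n\|^2-2\langle x_n,z\rangle=\|x_n-z\|^2-\|z\|^2$$

decrease to a finite limit. Since $\langle x_n,z\rangle$ converges, $\|x_n\|^2$ tends to some $a$. The limit of $\phi_n$ is therefore the weakly continuous function $a-2\langle x,\cdot\rangle$. By Dini's theorem, the convergence is uniform on each weakly compact set $S\cap\mathbb B(0,\rho)$. □

A mapping $R$ is *demiclosed at zero* if $y_n\rightharpoonup y$ and $Ry_n\to0$ imply $Ry=0$. A mapping $T$ with $K=\mathrm{Fix}(T)\ne\emptyset$ is *$\tau$-demicontractive*, where $\tau<1$, if $\|Ty-c\|^2\le\|y-c\|^2+\tau\|y-Ty\|^2$ for all $y$ and all $c\in K$. Equivalently, $R=\frac{1-\tau}{2}(I-T)$ satisfies

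$$\langle Ry,y-c\rangle\ge\|Ry\|^2\quad\text{for all }y\text{ and all }c\in K.\tag{2.1}$$

The set $K$ is then closed and convex. Note that $I-P_D$ satisfies (2.1) for every closed convex $D\supseteq K$.

**Lemma 3.** *Let $K$ be a nonempty closed convex subset of a Hilbert space. Let $v_1,v_2,\dots$ be finitely or infinitely many distinct points outside $K$, converging weakly to a point of $K$ in the infinite case. Let $r_m\ne0$ satisfy $\langle r_m,v_m-c\rangle\ge\|r_m\|^2$ for all $c\in K$. Then there is a continuous mapping $R$ with zero set $K$ that satisfies (2.1), is demiclosed at zero, and has $Rv_m=r_m$ for all $m$.*

*Proof.* The half-space $D_m=\{y:\langle r_m,y-v_m+r_m\rangle\le0\}$ contains $K$, and $v_m-P_{D_m}v_m=r_m$. The points $v_m$ have no norm accumulation point outside $K$. Hence there are disjoint balls $\mathbb B(v_m,\rho_m)$ with $0<\rho_m\le\min\{1/m,\|r_m\|/2\}$, and this family is locally finite outside $K$.

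Put $R=I-P_K$ outside the balls. On the $m$-th ball put

$$Ry=(1-\phi)(y-P_Ky)+\phi\,(y-P_{D_m}y),\qquad \phi=1-\|y-v_m\|/\rho_m .$$

There, for $c\in K$,

$$\langle Ry,y-c\rangle\ge(1-\phi)\,d(y,K)^2+\phi\, d(y,D_m)^2\ge\max\{\|Ry\|^2,\|r_m\|^2/4\}.$$

So (2.1) holds, $\|Ry\|$ is bounded away from zero on each ball, and the zero set of $R$ is $K$. Continuity follows from local finiteness outside $K$, and from $\|Ry\|\le d(y,K)$ at points of $K$.

Let $y_n\rightharpoonup y$ and $Ry_n\to0$. Each ball contains only finitely many terms. So along a subsequence, either $d(y_n,K)=\|Ry_n\|\to0$, or $y_n-v_{m_n}\to0$ with $m_n\to\infty$. In both cases $y\in K$. □

## 3 Convergence Theorem

**Assumption 1.** The SCFP satisfies the following conditions:

- $\mathcal S\neq\emptyset$;
- each $U_i$ is $\nu$-demicontractive and each $T_j$ is $\tau$-demicontractive;
- whenever $z_n\xrightarrow{\mathcal S}z$, the relation $(I-U_i)z_n\to0$ implies $z\in\mathrm{Fix}(U_i)$, and $(I-T_j)Az_n\to0$ implies $Az\in\mathrm{Fix}(T_j)$.

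The last condition follows from the demiclosedness assumed in [18], and Example 1 shows that it is strictly weaker. Its analogue for norm convergent sequences is the fixed-point closedness used in [3] for a different algorithm.

We treat the two lines of (1.2) in the same way. For $1\le i\le p$ and $1\le j\le s$ put

$$\begin{aligned}B_i&=I,& K_i&=\mathrm{Fix}(U_i),& R_i&=\tfrac{1-\nu}2(I-U_i),\\ B_{p+j}&=A,& K_{p+j}&=\mathrm{Fix}(T_j),& R_{p+j}&=\tfrac{1-\tau}2(I-T_j).\end{aligned}$$

Let $y_{2n}=x_n$ and $y_{2n+1}=u_n$. Define labels and step sizes by

$$\ell(2n)=p+\mathrm j(n),\quad \ell(2n+1)=\mathrm i(n),\quad t_{2n}=\frac{2\gamma}{1-\tau},\quad t_{2n+1}=\frac{2\alpha_n}{1-\nu}.$$

With $r_k=R_{\ell(k)}B_{\ell(k)}y_k$, the algorithm reads

$$y_{k+1}=y_k-t_kB_{\ell(k)}^*r_k,\tag{3.1}$$

and (2.1) gives

$$\langle r_k,B_{\ell(k)}y_k-c\rangle\ge\|r_k\|^2\quad\text{for all }c\in K_{\ell(k)}.\tag{3.2}$$

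By (1.3), $\{t_k\}$ is bounded, and there is $\underline t>0$ with $t_k\ge\underline t$ and $t_k\|B_{\ell(k)}\|^2\le2-\underline t$. Expanding the square, we obtain from (3.1) and (3.2) that

$$\|y_{k+1}-z\|^2\le\|y_k-z\|^2-\underline t^{\,2}\|r_k\|^2\quad\text{for all }z\in\mathcal S.\tag{3.3}$$

**Theorem 1.** *Let Assumption 1 and (1.3) hold. Then every sequence generated by (1.2) $\mathcal S$-converges to some $x^*\in\mathcal S$.*

*Proof.* By (3.3), $\{y_k\}$ is Fejér monotone with respect to $\mathcal S$, $r_k\to0$, and $y_{k+1}-y_k\to0$. Let $\hat x$ be a weak cluster point and fix a label $\ell$. This label occurs among any $2\max\{p,s\}$ consecutive steps, so there is a subsequence $y_{k_m}\rightharpoonup\hat x$ with $\ell(k_m)=\ell$.

This subsequence is Fejér monotone, so Lemma 2 gives $y_{k_m}\xrightarrow{\mathcal S}\hat x$. Since $R_\ell B_\ell y_{k_m}\to0$, Assumption 1 yields $B_\ell\hat x\in K_\ell$. Thus $\hat x\in\mathcal S$, and Lemmas 1 and 2 finish the proof. □

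**Example 1.** Let $H_1=L^2(0,1)$, $p=s=1$ and $\mathrm{Fix}(U_1)=C:=\{x:0\le x\le1\}$. Suppose that $Az_0\in\operatorname{int}\mathrm{Fix}(T_1)$ for some $z_0\in C$. Then

$$z_0+\theta(C-z_0)\subseteq\mathcal S\subseteq C\quad\text{for some }\theta>0.$$

Since $\sup_{z,z'\in C}\langle v,z-z'\rangle=\|v\|_1$, $\mathcal S$-convergence means weak convergence in $L^2$ together with convergence in $L^1$. By Hölder's inequality, Theorem 1 gives $\|x_n-x^*\|_r\to0$ for $1\le r<2$. Here $\mathcal S$ has empty relative interior, so [1, Corollary 4.7] does not apply.

Now let $\varrho_n$ be the Rademacher functions and put

$$\phi(x)=\min\Big\{1,\ \inf_{n\ge1}\big(\|x-2-\varrho_n\|_1+1/n\big)\Big\},\qquad U_1x=x-\phi(x)(x-P_Cx).$$

The function $\phi$ is $L^1$-continuous. It is positive because $\{\varrho_n\}$ has no $L^1$-convergent subsequence. Hence $U_1$ is $(-1)$-demicontractive, has fixed point set $C$, and meets the last condition of Assumption 1. However, $I-U_1$ is not demiclosed at zero, as the sequence $2+\varrho_n\rightharpoonup2\notin C$ shows.

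## 4 Chains of Projections

From now on, $A$ and the closed convex sets $K_1,\dots,K_{p+s}$ are prescribed, with $\mathcal S=\bigcap_\ell B_\ell^{-1}(K_\ell)\neq\emptyset$. After translating $H_1$ by a solution $z_0$ and $H_2$ by $Az_0$, we may assume that $0\in\mathcal S$. This section studies where successive projections onto half-spaces determined by single constraints can lead.

By a *cone on* a closed subspace $X\subseteq H_1$ we mean a convex cone $\Gamma\subseteq X\times[0,\infty)$ containing $\{0\}\times[0,\infty)$. A pair $(w,\beta)\in\Gamma$ defines the half-space $\{x\in X:\langle w,x\rangle\le\beta\}$, which is all of $X$ if $w=0$. Let $D(\Gamma)$ be the intersection of these half-spaces. We use Farkas' lemma in the form

$$v\in X,\quad\langle v,z\rangle\le\beta\ \text{ for all }z\in D(\Gamma)\quad\Longrightarrow\quad(v,\beta)\in\overline\Gamma.\tag{4.1}$$

Indeed, otherwise some $(z,t)\in X\times\mathbb R$ satisfies $\langle w,z\rangle\le t\beta'$ for all $(w,\beta')\in\Gamma$ and $\langle v,z\rangle>t\beta$. Then $t\ge0$. If $t>0$, the point $z/t\in D(\Gamma)$ violates the premise. If $t=0$, a large multiple of $z$ does.

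The *basic cones* on $H_1$ are

$$\Gamma_\ell^0=\{(B_\ell^*g,\beta):\ \langle g,c\rangle\le\beta\text{ for all }c\in K_\ell\}.$$

Their half-spaces are called *basic*. By separation, $D(\Gamma^0_\ell)=B_\ell^{-1}(K_\ell)$.

A *chain* from $x$ is a finite sequence $\xi_0=x,\xi_1,\dots,\xi_n$, with $n\ge1$, in which each term is the projection of its predecessor onto a basic half-space. We write *$x\leadsto x'$ within $Z$* if for every $\delta>0$ some chain from $x$ stays within distance $\delta$ of $Z$ and ends within distance $\delta$ of $x'$. Two properties will be used repeatedly.

- The relation is transitive for fixed $Z$, because projections are nonexpansive.
- To prove $x\leadsto x'$ within $Z$, it suffices to reach points arbitrarily near $x'$ within arbitrarily small neighbourhoods of $Z$.

For a cone $\Gamma$ on $X$, a *$\Gamma$-move* is a passage from $x\in X$ to $x'=x-w$, where $(w,\beta)\in\Gamma$ and $\langle w,x'\rangle\ge\beta$. Then $x'$ is the projection of $x$ onto the half-space of $(w,\langle w,x'\rangle)\in\Gamma$. We call $\Gamma$ *executable* if $x\leadsto x'$ within the segment $[x,x']$ for every $\Gamma$-move. The basic cones are executable. The pieces of a subdivided move are again moves, so executability follows once $x\leadsto x'$ within $\mathbb B(x',\|x-x'\|)$ for every move.

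**Lemma 4.** *Let $D$ be an intersection of half-spaces, each belonging to an executable cone on $X$. Then $x\leadsto P_Dx$ within $\mathbb B(P_Dx,\|x-P_Dx\|)$ for every $x\in X$.*

*Proof.* If $E'\subseteq E$ are intersections of finitely many of these half-spaces, then

$$\|P_{E'}x-P_Ex\|^2\le d(x,E')^2-d(x,E)^2.$$

So the net $\{P_Ex\}$ converges, and its limit is $P_Dx$. We may therefore assume that $D$ is a finite intersection, and also that $x\notin D$.

Put $y=P_Dx$. By the Kuhn–Tucker conditions, $x-y=\sum_{k=1}^mw_k$, where each $(w_k,\beta_k)$ lies in one of the cones and $\langle w_k,y\rangle=\beta_k$. Let $\rho=\|x-y\|$ and $W=\max_k\|w_k\|$. Given $\delta>0$, put

$$\theta=\frac{\delta^2}{mW\max\{W,\rho\}}.$$

Consider points $\xi=y+\sum_k\lambda_kw_k$ with $\lambda_k\in[0,1]$, starting from $\xi=x$, where all $\lambda_k=1$.

Suppose that $\delta<\|\xi-y\|\le\rho$. Then $\lambda_k\langle w_k,\xi-y\rangle>\delta^2/m$ for some $k$. This implies $\lambda_k\ge\theta$ and $\langle w_k,\xi-\theta w_k-y\rangle\ge0$. Hence lowering $\lambda_k$ by $\theta$ is a move, and it does not increase $\|\xi-y\|$. After at most $m/\theta$ such moves we have $\|\xi-y\|\le\delta$. All moves take place in $\mathbb B(y,\rho)$. □

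Call a finite family $\{\Gamma_\ell\}$ of cones on $X$ *transversal* if there is $M\ge1$ such that

$$\max_\ell\|h_\ell\|\le M\Big(\Big\|\sum_\ell h_\ell\Big\|+\sum_\ell\kappa_\ell\Big)\quad\text{whenever }(h_\ell,\kappa_\ell)\in\Gamma_\ell .\tag{4.2}$$

The next lemma is the key step. It shows that constraints which fail to be transversal can be made to act as a single constraint. The passage to a smaller subspace is in the spirit of facial reduction [6].

**Lemma 5.** *There are a closed subspace $X\subseteq H_1$ of finite codimension and a finite transversal family $\{\Gamma_\ell\}$ of executable cones on $X$ with $\bigcap_\ell D(\Gamma_\ell)=\mathcal S$.*

*Proof.* The basic cones have all these properties except possibly transversality, and a single cone is always transversal. So it suffices to take a nontransversal family with the other properties and replace it by one with fewer members.

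*Step 1: a minimal dependence.* Let $J$ index a minimal nontransversal subfamily. Then $|J|\ge2$. Let $M$ satisfy (4.2) for all its proper subfamilies. In Steps 1 and 2, sums run over $\ell\in J$. Choose $(h_\ell^n,\kappa_\ell^n)\in\Gamma_\ell$ with

$$\max_\ell\|h^n_\ell\|=1,\qquad\sigma_n:=\Big\|\sum h_\ell^n\Big\|+\sum\kappa_\ell^n\to0 .$$

Applying (4.2) with one index omitted gives $\|h_\ell^n\|\ge1/M-\sigma_n$ for every $\ell\in J$.

Let $\lambda\in[0,1]^J$ have maximum $1$ and minimum $\mu$. One of the pairs $(\lambda_\ell-\mu)(h_\ell^n,\kappa_\ell^n)$ vanishes, so (4.2) applies to them and gives

$$(1-\mu)(1/M-\sigma_n)\le M\Big(\Big\|\sum\lambda_\ell h_\ell^n\Big\|+\sigma_n\Big).\tag{4.3}$$

After passing to a subsequence, $h_\ell^n\rightharpoonup h_\ell$. Put

$$X'=\{x\in X:\langle h_\ell,x\rangle=0\text{ for }\ell\in J\},\qquad\Gamma_J=\sum\Gamma_\ell .$$

Note that $D(\Gamma_J)=\bigcap_{\ell\in J}D(\Gamma_\ell)$. For $z$ in this set, the numbers $\langle h_\ell,z\rangle$ are nonpositive and sum to zero. Hence $D(\Gamma_J)\subseteq X'$.

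*Step 2: the constraints in $J$ act as one.* Let $b\in X'$ and $v\in X$ satisfy $\langle v,z-b\rangle\le0$ for all $z\in D(\Gamma_J)$. We claim that

$$b+v\leadsto b\quad\text{within }\mathbb B(b,\|v\|).\tag{4.4}$$

Fix $\delta>0$. By (4.1), and after raising one $\beta_\ell$ slightly, we find $(v_\ell,\beta_\ell)\in\Gamma_\ell$ with

$$\Big\|v-\sum v_\ell\Big\|\le\delta,\qquad\sum\langle v_\ell,b\rangle<\sum\beta_\ell\le\langle v,b\rangle+\delta.\tag{4.5}$$

Since $b\in X'$, we can choose $0<\Lambda_n\to\infty$ so slowly that $\Lambda_n\big(\sigma_n+\sum|\langle h_\ell^n,b\rangle|\big)\to0$. Define

$$E_n=\{z\in X:\ \langle v_\ell+\Lambda_nh_\ell^n,z\rangle\le\beta_\ell+\Lambda_n\kappa_\ell^n\ \text{ for }\ell\in J\}.$$

We first show that $d(b,E_n)\to0$. Suppose instead that $d(b,E_n)\ge d>0$ along a subsequence. By the Kuhn–Tucker conditions, $b-P_{E_n}b$ is a positive multiple of a vector

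$$W_n=\sum\lambda_\ell^n(v_\ell+\Lambda_nh_\ell^n),$$

where $\lambda^n\in[0,1]^J$ has maximum $1$ and is supported on the constraints active at $P_{E_n}b$. Therefore

$$d\,\|W_n\|\le\langle W_n,b-P_{E_n}b\rangle=\sum\lambda_\ell^n\big(\langle v_\ell,b\rangle-\beta_\ell\big)+o(1).$$

So $\{W_n\}$ is bounded, and hence $\sum\lambda_\ell^nh_\ell^n\to0$. By (4.3), $\lambda_\ell^n\to1$ for all $\ell\in J$. By (4.5) the right-hand side above then has a negative limit, which is impossible.

Now let $b_n=P_{E_n}(b+v)$. Since $0\in E_n$, we have $\|b_n\|\le\|b+v\|$. Adding the inequalities that define $E_n$ and using (4.5), we get

$$\langle v,b_n-b\rangle\le\delta(1+\|b+v\|)+o(1).$$

Also $\|b+v-b_n\|\le\|v\|+d(b,E_n)=\|v\|+o(1)$. Squaring this and combining the two estimates gives

$$\limsup_n\|b_n-b\|^2\le2\delta(1+\|b+v\|).$$

By Lemma 4, $b+v\leadsto b_n$ within $\mathbb B(b_n,\|b+v-b_n\|)$. As $\delta$ is arbitrary, (4.4) follows.

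*Step 3: the smaller family.* For a cone $\Gamma$ on $X$, let $\Gamma'=\{(P_{X'}w,\beta):(w,\beta)\in\Gamma\}$. This is a cone on $X'$ with $D(\Gamma')=D(\Gamma)\cap X'$. The new family consists of $\Gamma_J'$ and the $\Gamma_\ell'$ with $\ell\notin J$. It has fewer members, and its intersection is still $\mathcal S$ because $D(\Gamma_J)\subseteq X'$.

Every $\Gamma_J'$-move from $b+v$ to $b$ satisfies the hypothesis of (4.4), so $\Gamma_J'$ is executable. The hypothesis also holds for every $b\in X'$ and every $v\in X$ orthogonal to $X'$. Hence

$$y\leadsto P_{X'}y\quad\text{within }\mathbb B\big(P_{X'}y,\|y-P_{X'}y\|\big)\quad\text{for all }y\in X.\tag{4.6}$$

Finally let $\ell\notin J$. Consider a $\Gamma'_\ell$-move from $x$ to $x'=x-w'$, where $w'=P_{X'}w\ne0$, $(w,\beta)\in\Gamma_\ell$ and $\langle w',x'\rangle\ge\beta$. Fix a small $\theta>0$.

If $y=x'+\lambda w'$ with $\theta\|w\|^2/\|w'\|^2\le\lambda\le1$, then $\langle w,y-\theta w\rangle\ge\beta$. So passing from $y$ to $y-\theta w$ is a $\Gamma_\ell$-move, and (4.6) then leads to $y-\theta w'$. Both stages stay within $\theta\|w\|$ of $[x,x']$. Starting at $x$, we repeat this until $\lambda<\theta\|w\|^2/\|w'\|^2$. Letting $\theta\to0$ shows that $\Gamma_\ell'$ is executable. □

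We now extract one weakly null sequence that is almost a chain. Slow rotation through an orthonormal sequence is the device behind the examples in [14, 15].

**Lemma 6.** *Let $q$ be a continuous seminorm on $H_1$. Suppose that $e_n\xrightarrow{\mathcal S}0$ but $q(e_n)\not\to0$. Then there is $c>0$ with the following property. For every $\eta>0$ there are points $a_n\rightharpoonup0$ and basic half-spaces $D_n$ such that $q(a_n)\ge c$ for infinitely many $n$ and*

$$\sum_{n\ge0}\|P_{D_n}a_n-a_{n+1}\|\le\eta .$$

*Proof.* Take $X$ and $\{\Gamma_\ell\}$ from Lemma 5. Since $e_n-P_Xe_n\to0$, we may assume that $e_n\in X$ and, after passing to a subsequence, that $\inf_n q(e_n)>0$.

The points $z_n^\pm=P_{\mathcal S}(\pm e_n)$ are bounded, so

$$\|z_n^\pm\|^2+\langle\pm e_n-z_n^\pm,z_n^\pm\rangle=\langle\pm e_n,z_n^\pm\rangle\to0 .$$

Both terms on the left are nonnegative, so both tend to zero. The second is the maximum of $\langle\pm e_n-z_n^\pm,\cdot\rangle$ on $\mathcal S$. Applying (4.1) to $\sum_\ell\Gamma_\ell$, we obtain $(v_{\ell,n}^\pm,\beta_{\ell,n}^\pm)\in\Gamma_\ell$ with

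$$\sum_\ell v_{\ell,n}^\pm\mp e_n\to0,\qquad\beta_{\ell,n}^\pm\to0.$$

By transversality, the $v^\pm_{\ell,n}$ are bounded and $v_{\ell,n}^++v_{\ell,n}^-\to0$.

Define continuous seminorms on $X$ by $\omega_\ell(v)=\max_\pm d\big((\pm v,0),\Gamma_\ell\big)$. We have shown that $\omega_\ell(v_{\ell,n}^+)\to0$. Along a subsequence, $v_{\ell,n}^+\rightharpoonup v_\ell$ for each $\ell$. Then $\sum_\ell v_\ell=0$, and $\omega_\ell(v_\ell)=0$ by weak lower semicontinuity. Consequently

$$\sum_\ell(v_{\ell,n}^+-v_\ell)-e_n\to0.$$

So for some fixed $\ell$, the numbers $q(v_{\ell,n}^+-v_\ell)$ stay away from zero along a subsequence. We normalize these weakly null vectors and apply the Gram–Schmidt process to a sufficiently sparse subsequence. This gives an orthonormal sequence $\{f_k\}$ in $X$ and $c>0$ with

$$q(f_k)\ge c,\qquad\omega_\ell(f_k)\to0 .$$

Given $\eta$, choose integers $m_k\ge1$ such that $\theta_k=\pi/(2m_k)$ satisfies $\sum_km_k\theta_k^2\le\eta$. Divide the quarter circle from $f_k$ to $f_{k+1}$ into $m_k$ equal arcs. Consecutive division points $a,b$ satisfy $a=(\cos\theta_k)b+(\sin\theta_k)v$ with a unit vector $v\in\mathrm{span}\{f_k,f_{k+1}\}$ orthogonal to $b$.

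If $(w,\beta)\in\Gamma_\ell$ is close enough to $(v,0)$, then

$$a'=a-\frac{\langle w,a\rangle-\beta}{\|w\|^2}\,w$$

is obtained from $a$ by a $\Gamma_\ell$-move and lies within $\theta_k^2/4$ of $(\cos\theta_k)b$. The required closeness depends only on $\theta_k$. Since $\omega_\ell(v)\le\omega_\ell(f_k)+\omega_\ell(f_{k+1})$, we can thin out $\{f_k\}$ beforehand so that such pairs exist at every stage.

We have $\|a'-b\|<\theta_k^2$ and $\|a'-a\|<2\theta_k$. As $\Gamma_\ell$ is executable, some chain from $a$ stays in $\mathbb B(a,2\theta_k)$ and ends within $\theta_k^2$ of $b$. Replace its last term by $b$, and concatenate all these sequences in order. The resulting sequence $\{a_n\}$ is weakly null, contains every $f_k$, and has total error at most $\sum_km_k\theta_k^2\le\eta$. □

## 5 Optimality Theorem

It remains to realize chains by the algorithm, with its fixed order and step sizes. We first construct the iterates and only afterwards the mappings.

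A *run* is a finite or infinite sequence $\{y_k\}$ satisfying (3.1) with vectors $r_k$ that obey (3.2) and the following two conditions:

- (R1) $r_k\ne0$ whenever $B_{\ell(k)}y_k\notin K_{\ell(k)}$;
- (R2) if $r_k\neq0$, then $B_{\ell(k)}y_{k'}\ne B_{\ell(k)}y_k$ for all later terms $y_{k'}$.

If $B_{\ell(k)}y_k\in K_{\ell(k)}$, then (3.2) forces $r_k=0$. Every run satisfies (3.3).

**Lemma 7.** *Let $x\leadsto x'$ within a convex set $Z$, and let $\delta>0$. Every finite run ending at $x$ can be prolonged by at least one step so that all new terms are within $\delta$ of $Z$ and the last is within $\delta$ of $x'$.*

*Proof.* Let a run end at $y_k$, write $B=B_{\ell(k)}$, and let $r$ satisfy (3.2) and (R1) there. We claim that $r_k=\kappa r$ prolongs the run for all but finitely many $\kappa\in(0,1]$. Only (R2) needs checking.

For an earlier index $k'$ with $r_{k'}\ne0$, the affine function $\kappa\mapsto B_{\ell(k')}(y_{k+1}-y_{k'})$ is nonzero at $\kappa=0$, so it has at most one zero. For the index $k$ itself, let $r\neq0$. Then (3.2) with $c=0$ gives $\langle B^*r,y_k\rangle>0$. Hence $BB^*r\ne0$, and $By_{k+1}\neq By_k$. This proves the claim.

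In particular, taking $r=By_k-P_{K_{\ell(k)}}By_k$ and small $\kappa$, we can always make an arbitrarily short *idle step*.

Since projections are nonexpansive and $Z$ is convex, it suffices to treat the case $x'=P_Dx$, $Z=[x,x']$ for one basic half-space $D$. If $x\in D$, one idle step suffices. Otherwise write $D=\{y:\Delta(y)\le0\}$, where

$$\Delta(y)=\langle w,y\rangle-\beta,\qquad w=B_\ell^*g,\qquad \langle g,\cdot\rangle\le\beta\text{ on }K_\ell .$$

Then $\Delta(x)>0$ and $w\ne0$.

When $\ell(k)=\ell$, use $r=\Delta(y_k)g/\|g\|^2$, which satisfies (3.2) and (R1), with $\kappa\in[1/8,1/4]$. This multiplies $\Delta$ by a factor between $1/2$ and $1-\underline t\|w\|^2/(8\|g\|^2)$. At all other indices make idle steps, short enough to keep $\Delta$ positive and of total length less than $\delta/3$.

The label $\ell$ recurs, so $\Delta(y_k)\to0$. Each new term has the form $x-\lambda w+\zeta$ with $\lambda\ge0$ and $\|\zeta\|<\delta/3$, and it has $\Delta>0$. It therefore lies within $2\delta/3$ of $[x,P_Dx]$, and within $2\delta/3+\Delta(y_k)/\|w\|$ of $P_Dx$. We stop when the last quantity is below $\delta$. □

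**Theorem 2.** *Prescribe $A$, closed convex sets $C_1,\dots,C_p\subseteq H_1$ and $Q_1,\dots,Q_s\subseteq H_2$ with*

$$\mathcal S=\bigcap_iC_i\cap\bigcap_jA^{-1}(Q_j)\ne\emptyset,$$

*constants $\nu,\tau<1$, and step sizes satisfying (1.3). Call mappings $U_i,T_j$ admissible if they satisfy Assumption 1 with $\mathrm{Fix}(U_i)=C_i$ and $\mathrm{Fix}(T_j)=Q_j$. Let $x^*$ denote the limit in Theorem 1. For a continuous seminorm $q$ on $H_1$, the following are equivalent:*

1. *$q(x_n-x^*)\to0$ for all admissible mappings and all $x_0$.*
2. *$q(x_n-x^*)\to0$ for all $x_0$ and all continuous admissible mappings for which every $I-U_i$ and $I-T_j$ is demiclosed at zero.*
3. *$q(e_n)\to0$ whenever $e_n\xrightarrow{\mathcal S}0$.*
4. *For every $\delta>0$ there are $\mu\ge0$ and a closed subspace $X$ of finite codimension such that $q(v)\le\delta\|v\|+\mu N_{\mathcal S}(v)$ for all $v\in X$.*

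*Proof.* Statement 4 implies 3, because $e_n-P_Xe_n\to0$ for every weakly null sequence. If 4 fails for some $\delta$, we can choose recursively an orthonormal sequence with $q(e_n)>\delta+nN_{\mathcal S}(e_n)$, and this sequence violates 3. By Theorem 1, 3 implies 1, and 1 trivially implies 2.

Suppose that 3 fails. We show that 2 fails. Let $q\le L\|\cdot\|$, take $c$ from Lemma 6, and take $a_n$ and $D_n$ from that lemma with $\eta=c/(8L)$.

*Step 1: a run that follows $\{a_n\}$.* Following $\{a_n\}$ with small errors is not enough, because the errors could move the weak limit out of $\mathcal S$. We therefore insert correcting projections.

Let $G_n$ be the intersection of all basic half-spaces that contain $a_m$ for every $m\ge n$. These sets decrease, and $a_n\in G_n$. Moreover

$$\bigcap_nG_n=\mathcal S.$$

Indeed, let $(w,\beta)$ belong to a basic cone and let $\delta>0$. Since $\beta\ge0$ and $a_m\rightharpoonup0$, the basic half-space of $(w,\beta+\delta)$ contains all but finitely many $a_m$.

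Let $F_0,F_1,F_2,\dots$ be the sequence $D_0,G_1,D_1,G_2,\dots$, and choose $\delta_m>0$ with $\sum_m\delta_m\le\eta$. Start a run at $z_0=a_0$. When it has reached $z_m$, use Lemmas 4 and 7 to prolong it to a point $z_{m+1}$ with

$$\|z_{m+1}-P_{F_m}z_m\|\le\delta_m,$$

keeping all new terms within $\|z_m-P_{F_m}z_m\|+\delta_m$ of $P_{F_m}z_m$. This defines an infinite run $\{y_k\}$. Since projections are nonexpansive and $P_{G_n}a_n=a_n$, induction gives

$$\|z_{2n}-a_n\|\le\sum_m\delta_m+\sum_m\|P_{D_m}a_m-a_{m+1}\|\le2\eta.\tag{5.1}$$

*Step 2: the limit of the run.* By (3.3), $\|z_m\|$ converges. Since $0\in F_m$,

$$\|z_m-P_{F_m}z_m\|^2\le\|z_m\|^2-\|P_{F_m}z_m\|^2\to0 .$$

Hence all terms of the run between $z_{2n}$ and $z_{2n+2}$ are within $o(1)$ of $P_{G_{n+1}}z_{2n+1}\in G_{n+1}$. Every weak cluster point therefore lies in $\bigcap_nG_n=\mathcal S$. By Lemma 1, $y_k\rightharpoonup x^*\in\mathcal S$.

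From (5.1) and $a_n\rightharpoonup0$ we get $\|x^*\|\le2\eta$. Thus, for infinitely many $n$,

$$q(z_{2n}-x^*)\ge c-4L\eta=c/2.$$

Since $y_{k+1}-y_k\to0$ by (3.3), the terms $x_n=y_{2n}$ satisfy $\limsup_nq(x_n-x^*)\ge c/2$.

*Step 3: the mappings.* Fix a label $\ell$, and consider the points $B_\ell y_k$ with $\ell(k)=\ell$ and $r_k\ne0$. They lie outside $K_\ell$ and are distinct by (R2). If there are infinitely many, they converge weakly to $B_\ell x^*\in K_\ell$.

Lemma 3 provides a continuous mapping $R_\ell$ with zero set $K_\ell$ that satisfies (2.1), is demiclosed at zero, and takes the values $r_k$ at these points. By (R1), $R_\ell B_\ell y_k=r_k$ also holds when $\ell(k)=\ell$ and $r_k=0$. Put

$$U_i=I-\tfrac{2}{1-\nu}R_i,\qquad T_j=I-\tfrac{2}{1-\tau}R_{p+j}.$$

These mappings belong to the class in statement 2, and (1.2) generates $\{x_n\}$ from $x_0=a_0$. So 2 fails. □

Two natural choices of $q$ give the following.

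**Corollary 1.** *In the setting of Theorem 2:*

1. *$Ax_n\to Ax^*$ for all admissible mappings and all $x_0$ if and only if $Ae_n\to0$ whenever $e_n\xrightarrow{\mathcal S}0$.*
2. *$x_n\to x^*$ for all admissible mappings and all $x_0$ if and only if $Y=\mathrm{span}(\mathcal S-\mathcal S)$, taken without closure, has finite codimension.*

*Proof.* The first part is the case $q=\|A\,\cdot\|$. For the second, assume that $0\in\mathcal S$ and let $K$ be the convex hull of $\pm(\mathcal S\cap\mathbb B(0,1))$. This set is weakly compact, spans $Y$, and has support function $N_{\mathcal S}$.

Suppose that $Y+F=H_1$ with $\dim F<\infty$. By Baire's theorem, $K+(F\cap\mathbb B(0,1))$ contains a ball about $0$. So $N_{\mathcal S}$ dominates a positive multiple of the norm on $F^\perp$, and statement 4 of Theorem 2 holds for $q=\|\cdot\|$.

Conversely, statement 4 with $\delta=1/2$ gives such a domination on $X$. By separation, $P_XK$ then contains a ball of $X$ about $0$. Hence $Y+X^\perp=H_1$. □

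**Example 2.** We return to the sets of Example 1. The unit vectors $\sqrt n\,\mathbf 1_{(0,1/n)}$ $\mathcal S$-converge to zero. So the exponent $r=2$ fails for some continuous mappings satisfying all hypotheses of [18], and the range $1\le r<2$ is sharp.

Moreover, $Ax_n\to Ax^*$ holds for all admissible mappings and all $x_0$ exactly when

$$\sup\{\|A(\mathbf 1_Ev)\|:\ \|v\|_2\le1,\ |E|\le\delta\}\to0\quad\text{as }\delta\to0 .$$

For necessity, note that an $L^2$-bounded sequence whose supports have measure tending to zero $\mathcal S$-converges to zero. For sufficiency, let $e_n\xrightarrow{\mathcal S}0$ and $\eta>0$. The sets $E_n=\{|e_n|>\eta\}$ have measure tending to zero, so $\|Ae_n\|\le\eta\|A\|+o(1)$.
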